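# Adaptive Variable-Metric Algorithms with Positive Matrices: A Dimension Threshold for Nondifferentiable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uryas'ev's variable-metric algorithm with positive matrices represents the metric as $BB^T$ and adapts $B$ by subgradient steps. It was designed for nonsmooth problems, but its convergence theorem requires smoothness. We show that, for strictly convex nonsmooth functions with bounded level sets and for small matrix stepsizes, it reaches the prescribed accuracy under every permitted choice of subgradients if and only if the dimension is at most two. From dimension four on, it can remain at a nonoptimal point forever while the metric stays arbitrarily close to the identity. A modification with a fixed trial step and resets of $B$ works in all dimensions, with arbitrary subgradients, for every convex function having a nonempty bounded set of minimizers.

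**Key Words.** Nonsmooth optimization, variable-metric algorithms, hypergradient descent, matrix factorization, null steps.

## 1. Introduction

In the adaptive algorithms of Uryas'ev (Ref. 1), the matrix that multiplies the subgradient is itself adjusted by a subgradient method. Two kinds of update are considered there. The additive update is proved to work for nonsmooth strictly convex functions, but it can make the matrix indefinite. The second update acts on a factor $B$ of the matrix $BB^T$ and so preserves positivity. All the numerical experiments of Ref. 1, including the nonsmooth ones, use the second update, although its convergence is established only for smooth functions.

It is natural to ask whether positivity has a price: does the nonsmooth convergence theorem survive the factorization? The answer depends on the dimension $n$. For $n\le2$, it survives if the stepsizes are small enough to keep $B$ nonsingular (Theorem 3.1). For $n\ge3$, the subgradients can be chosen, within the rules of the algorithm, so that it never leaves a nonoptimal point. For $n\ge4$, this happens with every admissible stepsize sequence once the function is suitably scaled (Theorem 4.1). For $n=3$, the stepsizes are part of the construction (Theorem 4.2). We then give a convergent algorithm that retains the factorized update (Theorem 5.1).

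The adaptive approach is now known as hypergradient descent (Ref. 2), and the factorized update reappears in Ref. 3. The convergence results of Refs. 3 and 4 assume smoothness. The search for a descent direction by BFGS and Shor updates is studied in Ref. 5. A polyhedral function on which BFGS fails is given in Ref. 6; there, the matrices tend to zero, whereas in Theorem 4.1 they do not degenerate at all. General results on nonconvex subgradient methods (Ref. 7) give only stationarity with respect to $B$, which does not imply optimality. Global results are available for particular factorized problems, such as rank-one robust principal component analysis (Ref. 8).

Two ideas used below have precedents. Lie brackets were applied in Ref. 9 to distinguish reparametrized gradient flows, including factorized ones, from mirror descent. In Ref. 10, an adversary who changes the loss at each step drives a reparametrized online method around a loop and forces linear regret. In our setting, the function is fixed, and every step must obey both a line-search condition and a strict half-space constraint.

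## 2. Essence of the Problem

Let $f:R^n\to R$ be a convex function with minimizer $x^*$ and minimum value $f^*$. For a point $x$ and a subgradient $g\in\partial f(x)$, denote

$$S(h)=hg^T+gh^T .$$

If $h\in\partial f(x-\rho BB^Tg)$, then $-\rho S(h)B$ is a subgradient of the nonconvex function $B\mapsto f(x-\rho BB^Tg)$; see Lemma 6.1 of Ref. 1. This leads to the update

$$B\leftarrow(I+\lambda_jS(\xi))B,\qquad \xi=h/\|h\|, \tag{1}$$

where we always assume that

$$\lambda_j>0,\qquad \sum_j\lambda_j=\infty,\qquad \sum_j\lambda_j^2<\infty. \tag{2}$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Our algorithms stop if they meet a zero subgradient. The following is Algorithm 6.1 of Ref. 1, with a parameter $\nu>0$.

**Algorithm 2.1.**

*Step 1.* Set $s=j=0$ and $B=I$. Choose $x^0$ and $g^0\in\partial f(x^0)$.

*Step 2.* Put $x=x^s$, $g=g^s$.

- (i) Set $d=BB^Tg$ and $y=x-\rho d$, where $\rho$ minimizes $f(x-\rho d)$ over $\rho\ge0$.
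- (ii) Choose $h\in\partial f(y)$ with $\langle h,d\rangle\le0$.
- (iii) Apply (1), and increase $j$ by one.
- (iv) If $\|y-x\|<\nu$, return to (i).

*Step 3.* Set $x^{s+1}=y$, $g^{s+1}=h$, increase $s$ by one, and return to Step 2.

We call Step 2 the inner loop. The value $\rho=0$, called a null step, must be allowed because $-d$ need not be a descent direction. The original also resets a matrix that annihilates $g^s$; this cannot occur in Sections 3 and 4, where $B$ is nonsingular.

Let $T(x^0)=\{x:f(x)\le f(x^0)\}$ be compact, and let $L$ bound the norms of the subgradients on it. Suppose that $BB^T$ is replaced by a matrix $H$ updated by $H\leftarrow H+\lambda_jS(\xi)$. For strictly convex $f$, Theorem 4.2 and Section 5 of Ref. 1 then give an index $\bar s$ with

$$f(x^{\bar s})-f^*\le2\nu L, \tag{3}$$

whatever choices are made in Step 2(ii). The reason is as follows. Suppose that an inner loop is infinite and $\Delta=f(x)-f^*-2\nu L>0$. For $q=x-x^*$, we have

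$$\langle g,q\rangle\ge\Delta,\qquad \langle h,q\rangle\ge f(y)-f^*-\nu L\ge\Delta. \tag{4}$$

Hence $\langle q,Hq\rangle\to\infty$, while Step 2(ii) keeps $H$ bounded.

Boundedness carries over to (1), as in Lemma 6.2 of Ref. 1, because

$$\|(I+\lambda_jS(\xi))B\|_F^2=\|B\|_F^2+4\lambda_j\langle\xi,d\rangle+\lambda_j^2\|S(\xi)B\|_F^2\le(1+4\lambda_j^2\|g\|^2)\|B\|_F^2. \tag{5}$$

However, a sum has now become a product of noncommuting matrices. The question is whether (4) still forces growth.

## 3. Convergence in the Plane

**Theorem 3.1.** Let $n\le2$, let $f$ be strictly convex, let $T(x^0)$ be compact, and let $2L\lambda_j<1$ for all $j$. Then, for any choices in Step 2(ii), Algorithm 2.1 either stops at a minimizer or attains (3).

**Proof.** Since $\|S(\xi)\|\le2L$, the matrices $B$ are nonsingular. By strict convexity and compactness, there is $\kappa>0$ such that

$$f((x+y)/2)\le(f(x)+f(y))/2-\kappa$$

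whenever $x,y\in T(x^0)$ and $\|x-y\|\ge\nu$. The line search gives $f(y)\le f((x+y)/2)$, so each execution of Step 3 decreases $f$ by at least $2\kappa$. Thus, unless the algorithm stops, some inner loop is infinite. Suppose that (3) fails for this loop, so that (4) holds. For $n=1$, this contradicts Step 2(ii).

Let $n=2$. Put $e=g/\|g\|$, take a unit vector $u\perp q$, and let $c=\langle u,e\rangle$. By (4), we have $|c|<1$ and

$$\xi=t_ju+\sigma_je,\qquad \sigma_j\ge\sigma=\Delta/(L\|q\|),$$

with bounded $t_j,\sigma_j$. The vectors $e\pm u$ are eigenvectors of $ue^T+eu^T$, with eigenvalues $c\pm1$. In the coordinates $z_\pm=\langle e\pm u,z\rangle$, multiplication of $z$ by $I+\lambda_jS(\xi)$ therefore reads

$$z_\pm\leftarrow z_\pm+\lambda_j\|g\|\,[\,t_j(c\pm1)z_\pm+\sigma_j(1\pm c)(z_++z_-)\,].$$

For large $j$, this map preserves the quadrant $z_\pm>0$. There, it multiplies $z_\pm$ by at least $1+\lambda_j\|g\|[t_j(c\pm1)+\sigma(1\pm c)]$. Hence, the function

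$$V(z)=(1-c)\log z_++(1+c)\log z_-$$

increases by at least $2\sigma(1-c^2)\|g\|\lambda_j-O(\lambda_j^2)$, because the first-order terms in $t_j$ cancel.

Fix a large $j$. Since $B$ is nonsingular, there is a vector $a$ for which $Ba$ lies in the quadrant. By (2), $V(Ba)\to\infty$ during the subsequent iterations. This contradicts (5). □

## 4. Nonconvergence in Higher Dimensions

In this section, $e$ is the first coordinate vector, $x^0=0$, $g^0=e$, and

$$f(x)=\max_{h\in C}\langle h,x\rangle+\|x\|^2/2, \tag{6}$$

where $C$ is a convex compact set with $e\in C$ and $0\notin C$. The function $f$ is strongly convex. Since $\partial f(0)=C$, the origin is not optimal.

If $h\in C$ and $\langle h,d\rangle\le0$, where $d\ne0$, then $f(-\rho d)>0$ for all $\rho>0$. The algorithm therefore makes a null step, and $h$ is a permitted choice. If such choices can be continued indefinitely, then (3) fails for all small $\nu$.

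**Theorem 4.1.** Let $n\ge4$ and $0<\delta\le1/2$. There are $\gamma,c>0$ with the following property. Let

$$f(x)=\max\{x_1,\ |x_1|+\dots+|x_{n-1}|+\gamma x_n\}+\|x\|^2/2, \tag{7}$$

and let $\{\lambda_j\}$ be any sequence satisfying (2) and $\sum\lambda_j^2\le c$. Then the subgradients in Algorithm 2.1 can be chosen so that, at every iteration,

$$y=0,\qquad \langle h,d\rangle=0,\qquad \|BB^T-I\|<\delta.$$

Multiplying $f$ and $g^0$ by $\mu>0$ has the same effect on (1) as multiplying all $\lambda_j$ by $\mu$. Thus, every sequence (2) fails on a multiple of (7).

The proof uses a continuous model of (1) and two lemmas. For a positive-definite matrix $H$ and a vector $v\perp e$, denote

$$a=\langle e,He\rangle,\qquad w=He/a-e,\qquad h_v=v-\langle w,v\rangle e,\qquad A_v=S(h_v).$$

Then $w\perp e$ and $\langle h_v,He\rangle=0$. Consider the vector fields $X_v(B)=A_vB$, where $H=BB^T$. A *move* is a motion along one field $X_v$, $v\neq0$, for a finite time. A *program* is a finite sequence of moves.

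During a move, $H$ obeys the closed equation $\dot H=A_vH+HA_v$. It follows that

$$\tfrac{d}{dt}\mathrm{Tr}\,H=0,\qquad \tfrac{d}{dt}\log\det H=4\langle h_v,e\rangle,\qquad \tfrac{d}{dt}\log a=2\langle h_v,e\rangle .$$

Hence, programs preserve

$$\Gamma(H)=(\mathrm{Tr}\,H,\ \det H/a^2).$$

The derivative of $w$ along $X_v$ is $X_vw=h_v+Hh_v/a-\langle h_v,e\rangle(e+w)$. Therefore,

$$\langle u,X_vw\rangle=\langle h_u,h_v\rangle+\langle h_u,Hh_v\rangle/a,\qquad u\perp e. \tag{8}$$

We use the Rashevskii–Chow theorem (Ref. 11, Chapter 5): if a family of smooth vector fields and their iterated Lie brackets span every tangent space of a connected manifold, then any two points can be joined by finitely many forward or backward motions along these fields. Backward motions are moves, since $X_{-v}=-X_v$.

**Lemma 4.1.** Let the dimension be $k\ge3$, and let $\mathcal O$ be a neighborhood of $I$ in the set of positive-definite matrices. For every $H$ sufficiently close to $I$, each of the following can be done by a program during which $BB^T\in\mathcal O$:

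- (i) steering $H^{1/2}$ to $I$, provided that $\Gamma(H)=\Gamma(I)$;
- (ii) steering $H^{1/2}$ to $H^{1/2}R$, for any rotation $R\in SO(k)$.

**Proof.** The differential of $B\mapsto\Gamma(BB^T)$ at $I$ has rank two, and its kernel is

$$\mathcal T=\{N:\ N_{11}=0,\ \mathrm{Tr}\,N=0\}.$$

The values at $I$ of the fields and their brackets belong to $\mathcal T$. We show that they span it.

For matrix functions $P,Q$, the bracket of the fields $X=PB$ and $Y=QB$ is

$$[X,Y]=(XQ-YP+QP-PQ)B,$$

where $XQ$ is the derivative of $Q$ along $X$. Take orthonormal $u,v\perp e$, and put $\Omega=vu^T-uv^T$, so that $\Omega u=v$. By the symmetry of (8), $X_uA_v=X_vA_u$. In blocks corresponding to $e$ and $e^\perp$, we obtain

$$A_u=\begin{pmatrix}-2\langle w,u\rangle&u^T\\u&0\end{pmatrix},\qquad Y=[X_u,X_v]=\begin{pmatrix}0&2(\Omega w)^T\\-2\Omega w&\Omega\end{pmatrix}B .$$

Write $Z=[X_u,Y]=DB$. The lower right block of $D$ is

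$$D_{22}=-2\,[\,\Omega w\,u^T+u(\Omega w)^T\,].$$

At $B=I$, we have $w=0$ and $X_uw=2u$. Also, $YA_u=0$ there, since $Y(I)$ is skew-symmetric. Consequently,

$$X_v(I)=ev^T+ve^T,\qquad Y(I)=vu^T-uv^T,\qquad Z(I)=5ev^T-3ve^T,$$

and the lower right block of $[X_u,Z](I)$ equals

$$-4(vu^T+uv^T)-3vu^T-5uv^T=-7vu^T-9uv^T .$$

From $X_v$ and $Z$, we obtain all matrices $ev^T$ and $ve^T$. From $Y$ and $[X_u,Z]$, we then obtain all $vu^T$, and these span the traceless matrices on $e^\perp$. Thus, $\mathcal T$ is spanned.

By continuity, the brackets span the tangent spaces of the level sets of $\Gamma(BB^T)$ near $I$. Choose a small neighborhood $U$ of $I$ in which these level sets are connected and $BB^T\in\mathcal O$. If $H^{1/2}\in U$, the Rashevskii–Chow theorem gives (i), and also (ii) for $R$ close to $I$.

Since $A_v$ depends only on $BB^T$, a program steering $B$ to $BR$ also steers $BR'$ to $BRR'$ for every rotation $R'$, with the same values of $BB^T$. Every rotation is a product of rotations close to $I$, so (ii) follows. □

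The next lemma shows that restricting $v$ to a half-space costs nothing when $n\ge4$. Let $q$ be the last coordinate vector.

**Lemma 4.2.** For $n\ge4$, statement (i) of Lemma 4.1 remains true in dimension $n$ if only moves with $\langle v,q\rangle\ge0$ are allowed.

**Proof.** Put $F=I-2qq^T$. In blocks corresponding to $q^\perp$ and $q$, write

$$H=\begin{pmatrix}G&b\\b^T&\beta\end{pmatrix}.$$

If $v\perp e,q$, then $A_v$ acts on $q^\perp$ and depends only on $G$. The move is

$$\dot G=A_vG+GA_v,\qquad \dot b=A_vb,\qquad \dot\beta=0.$$

Let $B(t)$ be the corresponding motion in dimension $n-1\ge3$, started at $G^{1/2}$. Then

$$G(t)=B(t)B(t)^T,\qquad b(t)=B(t)G^{-1/2}b.$$

Apply Lemma 4.1(ii) with a rotation that reverses $G^{-1/2}b$. The resulting program restores $G$ and changes the sign of $b$; that is, it takes $H$ to $FHF$. Call it a *flip*. Along it, $G(t)$ can be kept as close to $I$ as desired, and then $\|b(t)\|\le2\|b\|$. Hence, there is a ball $\mathcal O_1\subset\mathcal O$ centered at $I$ from every point of which a flip can be made within $\mathcal O$.

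Now take a program given by Lemma 4.1(i) for the neighborhood $\mathcal O_1$. If $H(t)$ is a move with vector $v$, then $FH(t)F$ is a move with vector $Fv$. Each move with $\langle v,q\rangle<0$ can therefore be replaced by a flip, the move with vector $Fv$, and another flip. □

**Proof of Theorem 4.1.** Let $\mathcal O=\{H:\|H-I\|<\delta\}$. Choose a closed ball $\mathcal N\subset\mathcal O$ centered at $I$ on which Lemma 4.2 applies, and put

$$\mathcal N_0=\{H\in\mathcal N:\Gamma(H)=\Gamma(I)\}.$$

For each $H\in\mathcal N_0$, take a nonempty program from that lemma; for $H=I$, go forward and back with some $v\perp e,q$. Perturb its vectors so that $\langle v,q\rangle>0$, while the motion stays in $\mathcal O$ and ends in the interior of $\mathcal N$.

Dividing $X_v$ by $\|h_v\|$ changes only the durations of the moves. Update (1) with $h=h_v$ is Euler's method for this normalized field. We execute a program by using each $v$ until the sum of the stepsizes first reaches its duration. By the convergence of Euler's method, $H$ has an open neighborhood from which every execution with sufficiently small steps stays in $\mathcal O$ and ends in $\mathcal N$.

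Finitely many of these neighborhoods cover $\mathcal N_0$. By compactness, for some $\kappa>0$, they also cover

$$\mathcal N_\kappa=\{H\in\mathcal N:\|\Gamma(H)-\Gamma(I)\|\le\kappa\}.$$

Since the moves preserve $\Gamma$, an Euler step in $\mathcal O$ changes $\Gamma$ by $O(\lambda_j^2)$. If $c$ is small, then all steps are small enough, and the accumulated change of $\Gamma$ never exceeds $\kappa$. Starting from $I$, we can thus execute one program after another forever, each ending in $\mathcal N_\kappa$.

Only finitely many vectors $v$ occur, and $h_v$ is bounded on $\mathcal O$. Hence $\xi=h_v/\|h_v\|$ always satisfies $\xi_n\ge\gamma$, for some $\gamma>0$ independent of $\{\lambda_j\}$. Function (7) has the form (6), where $C$ is the convex hull of $e$ and $[-1,1]^{n-1}\times\{\gamma\}$. This set omits $0$ and contains $\gamma\xi/\xi_n$, which is the required subgradient. □

Flips use three dimensions orthogonal to $q$. For $n=3$, we use a different mechanism, in which $B$ approaches rank one.

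**Theorem 4.2.** Let $n=3$ and $0<\bar\lambda<1/6$. There exist a function (6) with $L\le3$, a sequence (2) with $\lambda_j\le\bar\lambda$, and permitted subgradients for which all steps of Algorithm 2.1 are null.

Denote $P=I-ee^T$ and $z_1=\langle e,z\rangle$. Given vectors $p_1,p_2,\dots$, which stand for the products $\lambda_j\xi$, put

$$M_0=I,\qquad M_i=(I+S(p_i))M_{i-1},\qquad z^i=M_ie.$$

We first construct a cycle that is permitted at the matrix $ee^T$ and contracts the other directions.

**Lemma 4.3.** There exist a unit vector $q\perp e$ and constants $K\ge1$, $c>0$ such that, for every sufficiently small $\delta>0$, some nonzero vectors $p_1,\dots,p_N$ have the following properties:

- (i) $z^N=\kappa e$ with $\kappa\ge1/2$, and $\|PM_N\|\le1/8$;
- (ii) $\|M_i\|\le\delta^{-K}$ for $i\le N$, and $\langle p_{i+1},z^i\rangle z^i_1\le-\delta^K$ for $i<N$;
- (iii) $\sum\|p_i\|\ge1$ and $\sum\|p_i\|^2\le K\delta^2$;
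- (iv) $\langle p_i,q\rangle\ge0$ and $\max\{\langle p_i,q\rangle,\langle p_i,e\rangle\}\ge c\|p_i\|$.

**Proof.** We begin with motions $\dot z=S(h(t))z$. Their transition matrices induce maps between the quotient spaces $R^3/\mathrm{span}\{z(t)\}$, which we identify with $z(t)^\perp$.

For a unit vector $m\perp e$, write $m'=e\times m$. The *meridian motion* along $m$ is

$$z=e\cos\phi+m\sin\phi,\qquad h=-e\sin\phi+m\cos\phi,\qquad \dot\phi=\cos\phi .$$

Its transition matrix from $\phi_0$ to $\phi_1$ fixes $m'$ and preserves the span of $e,m$. Its determinant is $\exp\int2\langle h,e\rangle dt=(\cos\phi_1/\cos\phi_0)^2$. In the bases $(h,m')$, the induced map is therefore

$$\mathrm{diag}\big((\cos\phi_1/\cos\phi_0)^2,\ 1\big). \tag{9}$$

Fix $m$ and a small constant $\eta>0$, and let $q=(m+m')/\sqrt2$. Starting from $z=e$, perform five stages.

- (a) Follow the meridian along $m$ until $z_1=\eta$.
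- (b) Use $h=m'-m/2$ until $z_1=0$. Since $\dot z_1=-1/2+O(\eta)$, this takes time $O(\eta)$. It ends at $z=r\tilde m$, where $\tilde m\perp e$ is a unit vector, $\tilde m=m+O(\eta)$, and $r=1+O(\eta)$.
- (c) Use $h=\tilde m'-e$ for the time $T=3\log(1/\delta)$. The vector $z$ does not move.
- (d) Multiply by $I+S(p)$, where $p=\delta(\tilde m'-\tilde m/2)$. This gives $z=r(\tilde m-\delta e/2)$.
- (e) The vector $-z/\|z\|$ now lies on the meridian along $\tilde m$, with $\phi$ close to $-\pi/2$ and $\cos\phi$ of order $\delta$. Follow this meridian until $\phi=0$, which takes time $O(\log(1/\delta))$.

At the end, $z$ is a multiple of $e$ close to $-e$. Let $D,J,E$ be the maps induced by (a)–(b), by (c), and by (d)–(e), respectively. By (9), $\|D\|=O(1)$ and $\|E\|=O(\delta^{-2})$. The map $J$ has the orthogonal eigenvectors

$$b_\pm=e\pm(\tilde m'-e)/\sqrt2,$$

with eigenvalues $\exp((-1\pm\sqrt2)T)$.

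Both $b_\pm$ have nonzero components along $e$. The transition matrices of (b) and (d) are $I+O(\eta)$ and $I+O(\delta)$. Thus, by (9), the line spanned by $D^{-1}b_-$ is within an angle $O(\eta)$ of $m$, and the line spanned by $Eb_+$ is within $O(\delta)$ of $\tilde m$. Let $R$ be the rotation about $e$, through an angle $O(\eta+\delta)$, that takes the first line to the second.

Repeat (a)–(e) with all the vectors $h,p$ rotated by $R$. The ten stages together induce the map

$$RE\,J(DR^{-1}E)J\,D.$$

The factor $DR^{-1}E$ sends $b_+$ to a multiple of $b_-$. In the basis $b_\pm$, its first diagonal entry therefore vanishes, and the two factors $J$ multiply each remaining entry by at most $\exp(-2T)=\delta^6$. Hence, the whole induced map has norm $O(\delta^2)$.

It remains to replace (a)–(e) by discrete steps satisfying (ii). The controls $h$ are bounded and the total time is $O(\log(1/\delta))$. By Gronwall's inequality, the transition matrices, and their sensitivity to changes of the controls in the integral norm, are bounded by a fixed power of $1/\delta$. We make three changes, with parameters

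$$\zeta=\delta^{k_1},\qquad \varepsilon=\delta^{k_2},\qquad \tau=\delta^{k_3}.$$

The exponents are independent of $\delta$ and are chosen sufficiently large, in this order.

First, end (b) when $z_1=\zeta$. In (c), replace $h$ by its projection onto $z^\perp$. Then $\dot z=z_1h$ and $\langle h,e\rangle=-1+O(\zeta)$. Thus $z_1$ decays exponentially but stays above $\zeta\delta^6$, and $z,h$ remain within $O(\zeta)$ of their former values. In (e), use the meridian through the point actually reached, and stop at $\phi=-\zeta$. This changes the meridian by $O(\zeta)$ and the duration by $O(\zeta/\delta)$. Now $|z_1|\ge\zeta\delta^6$ throughout, $\|z\|$ is nonincreasing outside (d), and $\langle p,z\rangle z_1\le-\zeta\delta^7/4$ at the start of (d).

Second, outside (d), subtract $\varepsilon k(t)$ from $h(t)$, where

$$k=z/z_1-\|z\|^2e/(2z_1^2)$$

is evaluated along the motion just described. Since $S(k)z=z$, this merely multiplies $z(t)$ by $\exp(-\varepsilon t)$. The identity $\frac{d}{dt}\|z\|^2=4\langle h,z\rangle z_1$ now gives

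$$\langle h,z\rangle z_1\le-\varepsilon\|z\|^2/2. \tag{10}$$

Third, replace each continuous stage by Euler steps $p=\tau'h(t)$, with $\tau/2\le\tau'\le\tau$. The error is at most $\tau$ times a power of $1/\delta$ that does not depend on $k_3$. Thus (10) and the inequality for (d) persist, with smaller constants. Append one last step $p=-Pz/z_1$. It takes $z$ exactly onto the axis of $e$. Its direction is close to $\tilde m$, its length is of order $\zeta$, and it satisfies $\langle p,z\rangle z_1=-\|Pz\|^2$.

The required sequence consists of these steps, followed by their images under $R$. For large enough exponents, $M_N$ differs from the transition matrix of the ten stages by $O(\delta)$, which proves (i). The bounds above prove (ii) for some $K$. The steps other than (d) contribute $o(\delta^2)$ to $\sum\|p_i\|^2$, and stage (c) alone gives $\sum\|p_i\|\ge1$. This proves (iii).

Finally, each $Pp_i$ is close in direction to $m$, $m'$, or $m'-m/2$, and these vectors make acute angles with $q$. This includes stage (e), where $\|Ph\|\ge\delta/3$ before the second change and that change is $o(\delta)$. Outside (e), we have $\|Pp_i\|\ge\eta\|p_i\|/2$. In (e), we have $\langle p_i,e\rangle\ge-o(\|p_i\|)$. This proves (iv). □

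**Proof of Theorem 4.2.** Denote $\omega(B)=\|PB\|/\|B^Te\|$. Suppose that $\omega=\omega(B)\le\delta^{4K}$, with $\delta$ small. Scaling $B$ affects neither $\omega$ nor Step 2(ii), so we may assume that $\|B^Te\|=1$. Then $\|BB^T-ee^T\|\le3\omega$, and Lemma 4.3(ii) gives

$$\langle p_{i+1},M_iBB^TM_i^Te\rangle\le-\delta^K+3\omega\delta^{-2K}\le0 .$$

Thus, the whole cycle satisfies the inequality in Step 2(ii). Moreover,

$$\|PM_NB\|=\|PM_NPB\|\le\omega/8,\qquad \|(M_NB)^Te\|\ge\kappa-\omega\delta^{-K}\ge1/4,$$

so the cycle at least halves $\omega$.

Choose $k_0$ so large that these estimates hold for $\delta\le1/k_0$, that $(1+1/k_0)^{4K}\le2$, and that $\sqrt K/k_0\le\bar\lambda$. Once $\omega\le k_0^{-4K}$, we can run the cycles with $\delta=1/k$ for $k=k_0,k_0+1,\dots$. By Lemma 4.3(iii), the lengths of their steps satisfy (2) and do not exceed $\bar\lambda$.

To reach such a matrix from $I$, take a unit vector $u\perp e,q$. Suppose that $H=BB^T$ equals $\mathrm{diag}(a,b,1)$ in the basis $e,u,q$. The step $p=\bar\lambda h_u/\|h_u\|=\bar\lambda u$ multiplies the trace of the upper $2\times2$ block by $1+\bar\lambda^2$. It multiplies $\det H/\langle e,He\rangle^2$ by at most $(1-\bar\lambda^2)^2$, and it makes $w$ a positive multiple of $u$.

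By (8), the move with $v=-u$ returns $w$ to zero in finite time. It preserves $\Gamma$ and makes $H$ diagonal again. Repeating these two operations gives $a+b\to\infty$ and $b/a\to0$. Hence $\omega^2=\max\{b,1\}/a\to0$, and $\omega<k_0^{-4K}$ after finitely many repetitions.

By continuity, this strict inequality survives when $\pm u$ are replaced by $\pm u+\gamma q$, with small $\gamma>0$, and the moves are executed by small Euler steps. Each of these finitely many steps is a positive multiple of the current $h_v$. It therefore satisfies $\langle p,He\rangle=0$ and $\langle p,q\rangle>0$.

Let $C$ be the convex hull of the closure of the set consisting of $e$ and all the directions $p/\|p\|$ used. It is compact. By Lemma 4.3(iv), it lies in the convex set

$$\{h:\langle h,q\rangle>0\}\cup\{h:\langle h,q\rangle=0,\ \langle h,e\rangle>0\},$$

so $0\notin C$. Take the lengths of the steps as $\lambda_j$ and their directions as subgradients. Since $C$ lies in the unit ball, $T(0)$ lies in the ball of radius two, and we can take $L=3$. □

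## 5. Algorithm with a Fixed Trial Step

After a null step, the vector $h$ is only loosely related to the direction that was tried, and (1) need not decrease any function of $B$. We restore the connection by taking $h$ at a trial point with a fixed stepsize, as Algorithm 4.1 of Ref. 1 does for the additive update. The difficulty is then that $f(x-\rho BB^Tg)$ has nonoptimal stationary points, such as $B=0$. We show that the continuous motion avoids them. To transfer this to (1), we use resets of the expanding-truncation type (Ref. 12).

Fix $\rho>0$ and $\epsilon>0$.

**Algorithm 5.1.**

*Step 1.* Set $s=j=0$, $B=I$, and $\Lambda=2n$. Choose $x^0$ and $g^0\in\partial f(x^0)$.

*Step 2.* Put $x=x^s$, $g=g^s$.

- (i) Set $y=x-\rho BB^Tg$, and take any $h\in\partial f(y)$.
- (ii) Apply (1), and increase $j$ by one.
- (iii) If $\|B\|_F>\Lambda$ or $|\det B|<1/\Lambda$, set $B=I$ and double $\Lambda$.
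- (iv) If $f(y)>f(x)-\epsilon$, return to (i).

*Step 3.* Choose $x^{s+1}$ with $f(x^{s+1})\le f(y)$, for example by a line search, and choose $g^{s+1}\in\partial f(x^{s+1})$. Increase $s$ by one, and return to Step 2.

Update (1) multiplies $\det B$ by $(1+\lambda_j\langle\xi,g\rangle)^2-\lambda_j^2\|g\|^2$, so an inner iteration still takes $O(n^2)$ arithmetic operations.

**Theorem 5.1.** Let $n$ be arbitrary, and let $f$ be convex with a nonempty bounded set of minimizers. For any choice of subgradients, Algorithm 5.1 either stops at a minimizer or enters an infinite inner loop at a point $x^{\bar s}$ with $f(x^{\bar s})\le f^*+\epsilon$. In the latter case, the lowest computed value of $f$ tends to $f^*$.

Two lemmas precede the proof. In both, $f$ is as in the theorem, $f(x)>f^*$, and $g\in\partial f(x)$.

**Lemma 5.1.** Let $B(t)$, $t\ge0$, be locally Lipschitz, with $B(0)$ nonsingular. Put $y=x-\rho BB^Tg$. Suppose that $\dot B=S(h)B$ almost everywhere, with measurable $h(t)\in\partial f(y(t))$. Then $f(y(t))\to f^*$.

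**Proof.** Write $S=S(h)$, $H=BB^T$, and $\Phi=f(y)-f(x)$. The function $t'\mapsto f(y(t'))-\langle h(t),y(t')\rangle$ has a minimum at $t'=t$. Thus, almost everywhere,

$$\dot\Phi=\langle h,\dot y\rangle=-\rho\,\mathrm{Tr}(S^2H)=-\rho\|\dot B\|_F^2. \tag{11}$$

In particular, $x$ and all $y(t)$ lie within some distance $r$ of $x^*$. If the lemma is false, then $f(x)$ and all $f(y(t))$ are at least $f^*+\Delta$ for some $\Delta>0$. Hence $\|g\|,\|h\|\ge\Delta/r$.

We first prove that $\Phi$ becomes negative. Denote

$$\alpha=\|h\|\|g\|+\langle h,g\rangle,\qquad \beta=\|h\|\|g\|-\langle h,g\rangle,$$

$$\ell=f(x)-f(y)-\langle h,x-y\rangle\ge0.$$

Apart from zeros, the eigenvalues of $S$ are $\alpha$ and $-\beta$. Therefore, $S^2+\beta S$ is positive semidefinite, with trace $\alpha(\alpha+\beta)$.

Let $\mu(0)>0$ be the least eigenvalue of $H(0)$, and put

$$\mu(t)=\mu(0)\exp\Big(-2\int_0^t\beta\Big).$$

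For every vector $z$, we have $\frac{d}{dt}\|Bz\|^2\ge-2\beta\|Bz\|^2$. Hence, all eigenvalues of $H(t)$ are at least $\mu(t)$. Since $\Phi=-\ell-\rho\,\mathrm{Tr}(SH)/2$, relation (11) gives

$$\frac{d}{dt}\frac{\Phi}{\mu}=-\frac{\rho\,\mathrm{Tr}((S^2+\beta S)H)+2\beta\ell}{\mu}\le-\rho\alpha^2-\frac{2\beta\ell}{\mu(0)}. \tag{12}$$

For $q=x-x^*$, convexity gives $\langle g,q\rangle\ge\Delta$ and $\langle h,q\rangle\ge\Delta-\ell$. If $\ell\le\Delta/2$, then

$$\alpha\ge\langle q,Sq\rangle/\|q\|^2\ge\Delta^2/r^2.$$

If $\ell>\Delta/2$, we use $\max\{\alpha,\beta\}\ge\|h\|\|g\|\ge\Delta^2/r^2$. In both cases, the right side of (12) is below a fixed negative number. Consequently, $\Phi(t_0)<0$ for some $t_0$.

For $t\ge t_0$, we have

$$-\rho\|B^Tg\|^2=\langle g,y-x\rangle\le\Phi(t)\le\Phi(t_0),$$

so $\|B^Tg\|$ is bounded away from zero. The identity

$$\|B^Tg\|^2h=\dot BB^Tg-\tfrac12\mathrm{Tr}(\dot BB^T)\,g$$

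then shows that $\|\dot B\|_F\|B\|_F$ is bounded away from zero.

By (11), $\|\dot B\|_F^2$ is integrable on $[0,\infty)$. The Cauchy–Schwarz inequality gives $\|B(t)\|_F^2=O(1+t)$. But then $\|\dot B\|_F^2\ge\mathrm{const}/(1+t)$ for $t\ge t_0$, which contradicts integrability. □

**Lemma 5.2.** If Steps 2(i)–(iii) of Algorithm 5.1 are repeated indefinitely with the same $x$ and $g$, then the trial points $y_j$ satisfy $\inf_jf(y_j)=f^*$.

**Proof.** We pass to continuous time in the usual way (compare Ref. 13). Suppose that $f(y_j)\ge f^*+\Delta$ for all $j$, where $\Delta>0$.

If there are infinitely many resets, let $j_k$ be the indices just after them. Otherwise, the matrices eventually stay in a compact set of nonsingular matrices, and we choose $j_k\to\infty$ along which they converge. In both cases, the matrices at $j_k$ have a nonsingular limit.

Measure time from $j_k$ by the sum of the stepsizes. For fixed $T$ and large $k$, the norms of $B$ and $B^{-1}$ grow by at most a factor $\exp(4\|g\|T)$ up to time $T$. No reset occurs in this period, because either the resets have ceased or $\Lambda\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the piecewise linear interpolations converges, uniformly on bounded intervals, to a locally Lipschitz curve $B(t)$. Here $B(0)$ is nonsingular and $f(y(t))\ge f^*+\Delta$.

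Put $\theta_j=1/\|h_j\|$ and $\xi_j=\theta_jh_j$. On bounded time intervals, the points $y_j$ are bounded and $\|h_j\|\ge\Delta/\|y_j-x^*\|$, so $\theta_j$ lies between positive constants. Passing to a further subsequence, we may assume that the step functions formed by $\theta_j$ and $\xi_j$ converge weakly on bounded intervals to $\theta(t)>0$ and $\xi(t)$. Then $\dot B=S(\xi)B$. The inequalities

$$\theta_j(f(z)-f(y_j))\ge\langle\xi_j,z-y_j\rangle$$

pass to the limit for all $z$ in a countable dense set. Hence $h=\xi/\theta$ belongs to $\partial f(y(t))$ almost everywhere.

As in (11), $f(y(t))$ is nonincreasing, so $y(t)$ is bounded. Subgradients are bounded on a neighborhood of this curve, so $\theta$ has a positive lower bound on the whole half-line. In the new time $\int\theta\,dt$, the curve satisfies the assumptions of Lemma 5.1. This contradicts $f(y(t))\ge f^*+\Delta$. □

**Proof of Theorem 5.1.** Each execution of Step 3 decreases $f$ by at least $\epsilon$. Hence, the algorithm stops or enters an infinite inner loop at some $x^{\bar s}$. If this point is optimal, there is nothing to prove. Otherwise, Lemma 5.2 gives $\inf f(y_j)=f^*$, while Step 2(iv) gives $f(x^{\bar s})<f(y_j)+\epsilon$ throughout the loop. □

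Resets alone do not repair Algorithm 2.1: for small $\delta$, they are never triggered in Theorem 4.1. Together with a more careful choice of $h$, they do exclude the behavior found in Section 4.

**Corollary 5.1.** Let $f$ be as in Theorem 5.1. Add the resets of Algorithm 5.1 to Algorithm 2.1, and let $h$ minimize $\langle h,d\rangle$ over $\partial f(y)$. Then infinitely many consecutive null steps cannot occur at a nonoptimal point.

**Proof.** Suppose that they occur at such a point $x$. By (5), there is $r$ with $\|d\|<r$ for all these steps. Using the directional derivative of $f$, put

$$\tilde f(z)=\max\{f'(x;z-x),\ \|z-x\|-r\}.$$

This convex function has bounded level sets and a negative minimum. Also, $\tilde f(x)=0$ and $g\in\partial\tilde f(x)$. At each null step,

$$\tilde f(x-d)=f'(x;-d)=-\langle h,d\rangle\ge0,\qquad h\in\partial\tilde f(x-d).$$

This contradicts Lemma 5.2, applied to $\tilde f$ with $\rho=1$. □

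We have not obtained a convergence rate for Algorithm 5.1, and we do not know whether its resets can be omitted. The heuristic algorithms in Section 7 of Ref. 1, which use constant matrix stepsizes, are not covered by our results.
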